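\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}

\title{Smoothed Hardness of Exact ReLU Verification\\ Does Not Need the PCP Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This report gives an elementary proof of a theorem of Soltanalian: unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no exact verifier for ReLU networks runs in
expected polynomial time on every base network after its coefficients receive
rounded and clipped Gaussian noise of level $2^{-11}$. The original proof starts
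from H\aa stad's inapproximability theorem. Ours starts from the
NP-completeness of \textsc{Independent Set}, and its probabilistic tools are the
variance of a binomial variable and Markov's inequality.

Given a graph $G$ and an integer $k$, we build a one-hidden-layer network $f$
whose perturbation $\wt f$ satisfies
\[
\max_{x\in[0,1]^n}\EE\,\wt f(x)=\mu^2\bigl(2(\alpha(G)-k)+1\bigr),
\]
where $\alpha(G)$ is the independence number and $\mu>0$ is a constant. The
identity follows from the sign symmetry of the noise. Summing polynomially many
copies of $f$ then exposes this mean to the verifier. No step needs the noise to
be small, so the theorem holds at every fixed rational noise level in $(0,1]$.
All of the original restrictions on the network are met, and the hidden fan-in
drops from three to two.
\end{abstract}

\section{Introduction}

An exact verifier must decide whether a neural network stays at or below a
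threshold on an entire box of inputs. For ReLU networks this is intractable in
the worst case \citep{katz2017,salzer2021,froese2025}. In the spirit of smoothed
analysis \citep{spielman2004}, one can ask whether it becomes tractable once the
coefficients are randomly perturbed. \citet{soltanalian2026} proved that it does
not, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

That proof adds up the absolute effects of all the perturbations and shows that
the total is smaller than the verification margin. The total is linear in the
size of the network, so the margin must be linear too. It is supplied by the gap
version of E3SAT \citep{hastad2001}, and hence by the PCP theorem. A sensitivity
inequality, Gaussian concentration, and a numerical comparison of constants
complete the argument.

\paragraph{Cancellation in place of a linear margin.}
A constant margin is enough if the perturbations are allowed to cancel. Place
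$K$ copies of a network on the \emph{same} inputs and add their outputs. The mean
output is multiplied by $K$, while the fluctuation grows only like $\sqrt K$.
The obstacle is that ReLU is nonlinear, so the mean of a perturbed network
differs from the base network. Each unit can contribute a constant systematic
error, and replication does not reduce it. We therefore arrange the units in
pairs that differ only in signs. At the indicator vector of an independent set,
the systematic errors of these pairs cancel exactly, apart from a common positive
scale factor.

\paragraph{What is established.}
\begin{enumerate}[leftmargin=1.55em,itemsep=2pt,topsep=3pt]
\item \textbf{An exact formula for the maximum of the mean.} Its sign tells
whether $G$ has an independent set of size $k$ (Section~\ref{sec:mean}).
\item \textbf{Uniform convergence by counting.} A perturbed unit has only a
constant number of possible forms. Controlling their frequencies controls the
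output on the whole box (Section~\ref{sec:replication}).
\item \textbf{The full theorem in the bit model.} A timeout and an approximate
sampler turn the verifier into a BPP algorithm (Section~\ref{sec:bpp}).
\end{enumerate}
The only result taken from the literature is the following.

\begin{quote}
\textsc{Independent Set} is NP-complete: given a simple graph $G$ on
$\{1,\dots,n\}$ and an integer $1\le k\le n$, decide whether $\alpha(G)\ge k$.
This is the \textsc{Clique} problem of \citet{karp1972} on the complement graph.
\end{quote}

\section{Model and main result}\label{sec:model}

The model is that of \citet{soltanalian2026}. An instance consists of a
feedforward network with activation $\relu(t)=\max\{0,t\}$ and an affine scalar
output $g$, a box $X$, and a threshold $\tau$, all with rational data. It is
\emph{safe} if $g\le\tau$ throughout $X$, and \emph{unsafe} otherwise. The size
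$s$ counts neurons and nonzero coefficients, and $B$ is the longest binary
encoding of a datum. The \emph{parameter slots} are the weights on the edges of
the network and all the biases, including those equal to zero.

Put $h=2^{-B}$ and let $h\le\sigma\le1$. The perturbation replaces the value $q$
in each slot by
\begin{equation}
\wt q=\Pi_{[-2,2]}\left(h\operatorname{round}\left(\frac{q+\sigma Z}{h}\right)\right),
\label{eq:smoothing}
\end{equation}
where $\Pi_{[-2,2]}$ denotes clipping and each slot has its own independent
standard Gaussian $Z$. Neither $X$ nor $\tau$ is perturbed.

\begin{theorem}[Smoothed hardness at every fixed noise level]\label{thm:main}
Fix a rational $\sigma\in(0,1]$. Let $A$ be a sound and complete exact verifier.
If, for every base instance with $2^{-B}\le\sigma$, the expected bit-running time
of $A$ under \eqref{eq:smoothing} is at most a fixed polynomial in $s$, $B$, and
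$1/\sigma$, then
\[
\mathrm{NP}\subseteq\mathrm{BPP}.
\]
It suffices to have the time bound for one-hidden-layer networks over
$[0,1]^{n+1}$ with hidden fan-in at most two, base coefficients in $[-1,1]$,
$4m+1$ hidden ReLUs, at most $14m+4$ slots, $s=\Theta(m)$, threshold $0$, and
$B\ge20$ a constant depending only on $\sigma$.
\end{theorem}

The case $\sigma=2^{-11}$ implies Theorem~1 of \citet{soltanalian2026}, which
allows fan-in three and $20\le B=O(\log(m+2))$. The parameter $m$ counts blocks
of four ReLUs. There the blocks represent clauses; here they represent vertices
and edges.

\section{An exact embedding of Independent Set in the mean}\label{sec:mean}

Let $\gamma$ be the largest power of two not exceeding $\min\{\sigma,2^{-20}\}$.
The numbers occurring in each of our final instances will be exactly $0$, $1$,
$-1$, and $\gamma$. Thus $B\ge\log_2(1/\gamma)\ge20$ is a constant and
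$h\le\sigma$. We use this $B$ throughout. Perturbed coefficients lie in the grid
$h\mathbb Z\cap[-2,2]$, which has a constant number $M$ of points. Here and
below, constants depend only on $\sigma$.

\subsection{Two properties of the noise}

First, $\wt{-q}$ has the same law as $-\wt q$, because the Gaussian, the grid,
and the clipping interval are symmetric, and rounding ties have probability zero.

Second, for every positive grid point $t$,
\[
d(t):=\PP\{\wt1=t\}-\PP\{\wt1=-t\}>0.
\]
Indeed, the reals that are rounded and clipped to $t$ form an interval in
$(0,\infty)$, those sent to $-t$ form its mirror image, and the density of
$1+\sigma Z$ is larger at $u$ than at $-u$ whenever $u>0$. Pairing $t$ with $-t$
gives
\begin{equation}
\EE\,\varphi(\wt1)=\sum_{t>0}d(t)\varphi(t)
\qquad\text{for every odd function }\varphi.
\label{eq:odd}
\end{equation}
In particular $\mu:=\EE\,\wt1>0$. By symmetry, $\EE\,\wt q=\mu q$ for
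$q\in\{-1,0,1\}$.

\subsection{Two gadgets}

We read a signed sum of ReLUs as a network: each term is a separate hidden unit
with output weight $\pm1$, connected only to the inputs that appear in it. For
such a sum $f$, let $\wt f$ be its perturbation and put
$\overline f(x)=\EE\,\wt f(x)$. The output bias is added in
Section~\ref{sec:replication}.

For an affine function $z$ with coefficients in $\{-1,0,1\}$, and for two inputs
$x$ and $y$, define
\[
\ell[z]=\relu(z)-\relu(-z),
\qquad
e(x,y)=\relu(x-y)-\relu(x+y)+\ell[y].
\]
Without noise, these compute $z$ and, on the unit square, $-\min\{x,y\}$.

\begin{lemma}[Gadget means]\label{lem:gadgets}
We have $\overline{\ell[z]}=\mu^2z$. Moreover, there is a constant integer
$L\ge1$ such that, for all $x,y\in[0,1]$,
\[
L\,\overline e(x,y)\le-2\mu^2\min\{x,y\},
\qquad\text{and}\qquad
\overline e(x,y)=0\ \text{ if }xy=0.
\]
\end{lemma}

\begin{proof}
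Each output weight is independent of the other coefficients of its unit, so it
may be replaced by its mean $\pm\mu$. Let $\wt z$ be $z$ with perturbed
coefficients. By symmetry and linearity of expectation,
\[
\overline{\ell[z]}=\mu\,\EE\bigl[\relu(\wt z)-\relu(-\wt z)\bigr]
=\mu\,\EE\,\wt z=\mu^2z.
\]
Let $w,w',b$ be independent, with the laws of $\wt1,\wt1,\wt0$. The same
reasoning gives
\[
\overline e(x,y)=\mu\,\EE\bigl[\relu(wx-w'y+b)-\relu(wx+w'y+b)+w'y\bigr].
\]
Substitute $\relu(t)=(t+|t|)/2$. The linear terms cancel, leaving
\[
\overline e(x,y)=-\frac\mu2\,\EE\,D(wx,w'y),
\qquad
D(u,v):=\EE\bigl[\,|u+v+b|-|u-v+b|\,\bigr].
\]
Since $b$ is symmetric and $(|t+b|+|t-b|)/2=\max\{|t|,|b|\}$,
\[
D(u,v)=\EE\bigl[\max\{|u+v|,|b|\}-\max\{|u-v|,|b|\}\bigr].
\]
Hence $D$ is odd in each argument, and in particular $\overline e(x,y)=0$ if
$xy=0$. For $u,v\ge0$ the last bracket is nonnegative, and it equals
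$2\min\{u,v\}$ when $b=0$. So $D(u,v)\ge2p\min\{u,v\}$, where $p=\PP\{b=0\}>0$.
Apply \eqref{eq:odd} to $w$ and to $w'$, and keep only the term $t=t'=1$ of the
resulting sum of nonnegative terms:
\[
\EE\,D(wx,w'y)=\sum_{t,t'>0}d(t)d(t')D(tx,t'y)\ge2p\,d(1)^2\min\{x,y\}.
\]
Any integer $L\ge2\mu/(p\,d(1)^2)$ now has the required property.
\end{proof}

\subsection{The network of a graph}

Let $(G,k)$ be an instance of \textsc{Independent Set} with edge set $E$. Take
one four-ReLU block for each vertex and $L$ four-ReLU blocks for each edge:
\begin{equation}
f(x)=\sum_{i=1}^n\Bigl(\ell\bigl[x_i-\one\{i\le k\}\bigr]
+\ell\bigl[x_i-\one\{i<k\}\bigr]\Bigr)
+\sum_{\substack{ij\in E\\ i<j}}
\bigl(\underbrace{e(x_i,x_j)+\dots+e(x_i,x_j)}_{L\text{ copies}}\bigr).
\label{eq:network}
\end{equation}
There are $r=n+L|E|$ blocks in all.

\begin{lemma}[Exact maximum of the mean]\label{lem:identity}
$\displaystyle\max_{x\in[0,1]^n}\overline f(x)=\mu^2\bigl(2(\alpha(G)-k)+1\bigr)$.
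\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gadgets},
\[
\overline f(x)\le\mu^2\bigl(2(\psi(x)-k)+1\bigr),
\qquad
\psi(x):=\sum_ix_i-\sum_{ij\in E}\min\{x_i,x_j\}.
\]
At the indicator of a maximum independent set, equality holds and
$\psi=\alpha(G)$. It remains to show that $\psi\le\alpha(G)$ on the cube. Being
convex, $\psi$ attains its maximum at the indicator of some set $S$, where it
equals $|S|$ minus the number of edges inside $S$. Deleting one endpoint of each
such edge leaves an independent set of at least that size.
\end{proof}

\section{Robustness by replication}\label{sec:replication}

Fix a constant integer $C\ge580M^4/\mu^2$ and put $K=(Cr)^2$. The base network
$g$ is the sum of $K$ copies of $f$, all reading the same inputs
$x_1,\dots,x_n$, and one further unit $\relu(\gamma x_0-1)$ on a new input $x_0$.
That unit is the precision guard of \citet{soltanalian2026}, and its only purpose
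is to set $B$. The output bias and the threshold are $0$, and the box is
$X=[0,1]^{n+1}$.

\begin{lemma}[The perturbed instance decides the graph]\label{lem:replication}
With probability at least $9/10$, the perturbed instance $(\wt g,X,0)$ is unsafe
if $\alpha(G)\ge k$ and safe if $\alpha(G)<k$.
\end{lemma}

\begin{proof}
Let $\Delta=\max_{x\in X}|\wt g(x)/K-\overline f(x)|$. By
Lemma~\ref{lem:identity}, the maximum of $\overline f$ is at least $\mu^2$ in the
first case and at most $-\mu^2$ in the second. So it suffices to show that
$\Delta<\mu^2$ with probability at least $9/10$.

Consider one of the $4r$ units of $f$. It has at most four slots, so its
perturbed coefficient vector $\theta$ takes at most $M^4$ values. For each of
them, the unit's contribution $u_\theta$ to the output satisfies
$|u_\theta|\le2(2+2+2)=12$ on $X$. Let $p_\theta$ be the probability of $\theta$,
and let $\hat p_\theta$ be the fraction of the $K$ copies of the unit that
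receive $\theta$. At every $x\in X$, the average of these copies differs from its
mean by
\[
\Bigl|\sum_\theta(\hat p_\theta-p_\theta)\,u_\theta(x)\Bigr|
\le12\sum_\theta|\hat p_\theta-p_\theta|,
\]
a bound that does not depend on $x$. Since $K\hat p_\theta$ is binomial,
$\EE|\hat p_\theta-p_\theta|\le\sqrt{\operatorname{Var}\hat p_\theta}\le K^{-1/2}$.
The perturbed guard and output bias together contribute at most $8+2$ to
$|\wt g|$. Therefore
\[
\EE\,\Delta\le\frac{4r\cdot12M^4}{\sqrt K}+\frac{10}{K}
\le\frac{58M^4}{C}\le\frac{\mu^2}{10},
\]
and Markov's inequality finishes the proof.
\end{proof}

\section{From the perturbed instance to a BPP collapse}\label{sec:bpp}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The network $g$ consists of the guard and $m=Kr=C^2r^3$ blocks, so it has $4m+1$
hidden ReLUs, each of fan-in at most two. A vertex block has $12$ slots, an edge
block has $4+4+3+3=14$, and the guard and output bias have $4$ between them.
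Thus there are $P\le14m+4$ slots. Since $n\le m$, we have $s=\Theta(m)$. The base
instance therefore meets every restriction in the theorem. With the constants $L$
and $C$ built into the algorithm, it can be written down in polynomial time.

Let $Q$ be the assumed polynomial bound on the expected running time of $A$. To
decide $(G,k)$, perturb $g$, run $A$ for at most $10Q$ steps, and accept if and
only if it has answered \emph{unsafe}. By Markov's inequality, $A$ runs out of
time with probability at most $1/10$. By Lemma~\ref{lem:replication}, the
procedure therefore errs with probability at most $2/10$.

It remains to carry out the perturbation with fair coins. Let $t_1<\dots<t_M$ be
the grid, and let $\Phi$ be the standard normal distribution function. For a slot
with value $q$, put
\[
F_j=\PP\{\wt q\le t_j\}=\Phi\left(\frac{t_j+h/2-q}{\sigma}\right),
\qquad 1\le j<M.
\]
If $U$ is uniform on $[0,1)$, then the grid point with index
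$1+\#\{j:F_j\le U\}$ has exactly the law of $\wt q$. Let $\delta$ be the largest
power of two not exceeding $1/(40MP)$. Replace $U$ by its first
$\log_2(1/\delta)$ binary digits, and each $F_j$ by a rational within $\delta$ of
it. Each $F_j-1/2$ is an integral of the normal density between constant rational
limits, so Riemann sums provide these rationals in time polynomial in
$1/\delta=O(m)$.

These replacements can change the selected grid point only if
$|U-F_j|\le2\delta$ for some $j$, which has probability at most $4M\delta$. Use
an independent $U$ for each slot. The sampled network then coincides with an
exactly distributed one except with probability $4MP\delta\le1/10$. The resulting
algorithm runs in polynomial time and errs with probability at most $3/10<1/3$.
Hence \textsc{Independent Set} is in BPP, and
$\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\section{Related work}

\paragraph{Smoothed hardness of verification.}
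The theorem at $\sigma=2^{-11}$ is due to \citet{soltanalian2026}, whose proof is
the only earlier one we know. That paper also sketches a route through
\textsc{Max-Cut}, which again needs constant-factor inapproximability. We borrow
its precision guard and the outline of its last step, namely a timeout combined
with approximate sampling, but none of its lemmas. Its experiments sum copies of
a block on disjoint inputs and observe that replication can magnify a systematic
bias. With disjoint inputs, each copy's maximizer adapts to that copy's noise.
Sharing the inputs prevents this, and Lemma~\ref{lem:gadgets} deals with the bias
that remains.

\paragraph{Worst-case reductions.}
Hardness for shallow networks was proved by \citet{salzer2021} and
\citet{froese2025}; the latter encode the edges of a graph by units
$\relu(x_i-x_j)$. \citet{nguyen2027} formalizes several reductions, including one
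from \textsc{Vertex Cover}. The noiseless ReLU formulas for $z$ and
$\min\{x,y\}$ are folklore. The function $\psi$ is a convex counterpart of the
standard objective $\sum_ix_i-\sum_{ij\in E}x_ix_j$ for the independence number;
see \citet{abello2001}.

\paragraph{Redundancy against noise.}
Replicating unreliable components goes back to \citet{vonneumann1956}.
\citet{semenova2022} average pools of identical neurons to suppress hardware
noise. \citet{kosmella2023} also use the law of large numbers, and point out that
the mean of a noisy network need not be the noiseless network. The new ingredient
here is a network whose mean has an exactly known maximum that encodes an NP-hard
quantity.

\paragraph{Smoothed complexity.}
Obtaining a randomized worst-case algorithm by running a smoothed-polynomial
algorithm on a deliberately perturbed input is a standard argument in discrete
optimization \citep{beier2006,roeglin2007}.

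\section{Limitations and conclusion}

The reduction has size $O((n+|E|)^3)$ with a very large hidden constant, so it
does not produce practical benchmarks. We prove the main theorem of
\citet{soltanalian2026} but not its auxiliary estimates, such as the $e^{-m/8}$
bound on the probability that the answer changes; a constant error probability is
all that the theorem requires. As in that paper, the base network is adversarial,
and nothing is claimed about trained networks.

The fan-in bound cannot be lowered further, in the sense that fan-in one is easy.
A one-hidden-layer network of fan-in one is a sum of univariate piecewise-linear
functions, and it can be maximized over a box in polynomial time by checking
endpoints and breakpoints. At fan-in two, sign symmetry and averaging carry
ordinary NP-hardness through every fixed noise level in the model.

\end{document}
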